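# Sharp Contraction of Majorization-Minimization Algorithms for the Karcher Mean in Thompson's Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that Zhang's majorization-minimization (MM) map for the Karcher mean contracts Thompson's metric, although it does not preserve the Loewner order. On matrices within Thompson distance $r$ of every data point, the best contraction constant is $1-1/\sqrt{1+r^2}$, the same as for scalars. A tighter surrogate of the same form achieves $1-\tanh(r)/r$, which is the best worst-case constant among all MM algorithms with such surrogates. Both algorithms converge linearly in the operator norm from any initialization, with no step size, also on infinite-dimensional Hilbert spaces. Among the metrics defined by unitarily invariant norms, only multiples of Thompson's metric make these maps nonexpansive for all data.

## 1 Introduction

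The geometric mean of positive numbers $a_1,\dots,a_n$ minimizes $\sum_i\log^2(x/a_i)$. For positive definite $p\times p$ matrices $A_1,\dots,A_n$, the corresponding minimizer is the Karcher mean [4, Chapter 6]:

$$\hat X=\arg\min_X F(X),\qquad F(X)=\sum_{i=1}^n\|\log(A_i^{-1/2}XA_i^{-1/2})\|_F^2. \tag{1}$$

Many algorithms for (1) are surveyed in [8]. In particular, [5] proves local convergence of a Richardson-like iteration, and [14] gives global rates for Riemannian gradient descent with a suitable step size. Zhang [15] avoids step sizes by majorizing $F$ with functions of the form

$$Y\mapsto\langle Q,Y\rangle+\langle P,Y^{-1}\rangle+c,\qquad P,Q\succ0, \tag{2}$$

whose minimizers are explicit. That paper proves global convergence and an asymptotic linear rate, with a constant obtained by compactness.

The update of [15] contains no trace. It therefore makes sense for operators on a Hilbert space, where $F$ may be infinite and a descent argument is unavailable. This leads to the question of this paper: *is the MM map a contraction, in which metric, and how strongly can a surrogate of the form (2) make it contract?*

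A natural candidate is Thompson's metric, which measures relative error in the operator norm. It is used in [13] to analyze fixed-point algorithms. The power means of [10] are fixed points of explicit Thompson contractions, but they only approximate $\hat X$. The Karcher flow and its resolvent are contractions [11], but evaluating the resolvent requires another Karcher mean. Recently, [6] obtained dimension-independent rates for the Richardson iteration under a step size restriction. Those estimates are in normalized Schatten $q$-norms and degenerate as $q\to\infty$.

Our main result is that Zhang's map contracts Thompson's metric on bounded sets, with exactly its scalar constant. The usual route through order preservation is unavailable, because the map is not order preserving. Instead we split its derivative into two positive parts and bound their sum sharply. We also find an MM algorithm of the form (2) with the best possible worst-case constant. Its surrogate is a matrix version of the tangent bound used by Lou et al. [12] in hyperbolic space. Finally, both maps can expand the metric of any unitarily invariant norm not proportional to the operator norm, including the Riemannian metric that defines (1). Gaubert and Qu [7] found an analogous distinction for generalized Riccati flows, which do preserve order.

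Section 2 collects background. Section 3 states the results and proves the contraction estimates. Section 4 gives the examples showing that they cannot be improved.

## 2 Background

### 2.1 Thompson's metric

Matrices may be real symmetric or complex Hermitian. We write $\|\cdot\|$ for the operator norm, $\langle X,Y\rangle=\operatorname{tr}XY$, and $\pm H\preceq X$ for $-X\preceq H\preceq X$. Thompson's metric is

$$d(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|=\min\{t\ge0:\ e^{-t}X\preceq Y\preceq e^tX\}.$$

Inversion and congruences are isometries. The weighted geometric mean $X\#_tY=X^{1/2}(X^{-1/2}YX^{-1/2})^tX^{1/2}$, $0\le t\le1$, is homogeneous and monotone in $(X,Y)$ [4]. With $\#=\#_{1/2}$, it follows that

$$d\Big(\sum_iX_i,\sum_iY_i\Big)\le\max_id(X_i,Y_i),\qquad d(X_1\#X_2,Y_1\#Y_2)\le\max_{i=1,2}d(X_i,Y_i). \tag{3}$$

For $r>0$, let

$$\mathcal B_r=\{X\succ0:\ d(X,A_i)\le r\text{ for all }i\}.$$

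A smooth map $\Phi$ with positive definite values is $\rho$-Lipschitz on $\mathcal B_r$ if, along curves in $\mathcal B_r$,

$$\pm\dot X\preceq X\quad\Longrightarrow\quad\pm\dot\Phi\preceq\rho\,\Phi. \tag{4}$$

Indeed, if $X,Y\in\mathcal B_r$ and $\delta=d(X,Y)>0$, the curve $X\#_{t/\delta}Y$, $0\le t\le\delta$, stays in $\mathcal B_r$ and satisfies the premise. One then integrates the derivative of $\log(z^*\Phi z)$ for each vector $z\neq0$.

For a smooth function $\phi:\mathbb R\to(0,\infty)$, define the kernel

$$k_\phi(x,y)=\frac{\phi(x)-\phi(y)}{2\sinh\frac{x-y}2\,\sqrt{\phi(x)\phi(y)}},\qquad k_\phi(x,x)=\frac{\phi'(x)}{\phi(x)}.$$

We say that a function $m$ *controls* $\phi$ on $[-r,r]$ if $k_\phi=k_+-k_-$ there, with positive semidefinite kernels $k_\pm$ satisfying $k_+(x,x)+k_-(x,x)\le m(x)$. The next lemma is a standard Schur multiplier estimate; see [1] for related bounds on Loewner matrices.

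**Lemma 2.1.** *Suppose that $m$ controls $\phi$ on $[-r,r]$, that $\|\log B\|\le r$, and that $\pm\dot B\preceq B$. Then $\Phi=\phi(\log B)$ satisfies $\pm\dot\Phi\preceq(m\phi)(\log B)$.*

*Proof.* Diagonalize $\log B$, evaluate the kernels at its eigenvalues, and put $H=B^{-1/2}\dot BB^{-1/2}$. The Daleckii–Krein formula [3, Chapter V] gives $\Phi^{-1/2}\dot\Phi\,\Phi^{-1/2}=k_\phi\circ H$, where $\circ$ is the entrywise product. By the Schur product theorem,

$$(k_++k_-)\circ I\mp k_\phi\circ H=k_+\circ(I\mp H)+k_-\circ(I\pm H)\succeq0.\qquad\square$$

### 2.2 MM maps for the Karcher mean

We call $T$ an *MM map* if, for every $X$, the matrix $T(X)$ minimizes some function (2) that is at least $F$ everywhere and equals $F$ at $X$. The minimizer of (2) is $Q^{-1}\#P$, the unique positive definite solution of $TQT=P$ [15, Lemma 3.3].

Put $L_i=\log(X^{-1/2}A_iX^{-1/2})$. The Karcher mean is the unique solution of $\sum_iL_i=0$. Lawson and Lim [9] proved that this equation also has a unique positive invertible solution when the $A_i$ are bounded, positive, invertible operators on a Hilbert space. In that setting $\hat X$ denotes this solution.

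## 3 The contraction theorem

Let

$$s_1(x)=\sqrt{1+x^2},\qquad s_2(x)=x\coth x,$$

with removable singularities filled in by continuity throughout. For $j=1,2$, define $T_j(X)=Q(X)^{-1}\#P(X)$, where

$$P(X)=\sum_{i=1}^nX^{1/2}\big(s_j(L_i)+L_i\big)X^{1/2},\qquad Q(X)=\sum_{i=1}^nX^{-1/2}\big(s_j(L_i)-L_i\big)X^{-1/2}. \tag{5}$$

The map $T_1$ is the algorithm of [15]. Both maps commute with a simultaneous congruence of $X$ and the data. Their only fixed point is $\hat X$, since

$$P(X)-XQ(X)X=2X^{1/2}\Big(\sum_iL_i\Big)X^{1/2}. \tag{6}$$

It is useful to rewrite (5) in terms of $B_i=A_i^{-1/2}XA_i^{-1/2}$ and the functions

$$g(x)=x-\operatorname{arcsinh}x,\qquad w(x)=\frac{x}{\sinh x}.$$

The identity $Kf(K^*K)=f(KK^*)K$ with $K=A_i^{-1/2}X^{1/2}$ gives, for $j=1$ and $j=2$ respectively,

$$P=\sum_iY_i,\qquad Q=\sum_iY_i^{-1},\qquad Y_i=A_i^{1/2}e^{g(\log B_i)}A_i^{1/2}, \tag{7}$$

$$P=\sum_iA_i^{1/2}W_iA_i^{1/2},\qquad Q=\sum_iA_i^{-1/2}W_iA_i^{-1/2},\qquad W_i=w(\log B_i). \tag{8}$$

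Thus either update needs one eigendecomposition of each $B_i$ and one geometric mean.

**Theorem 3.1.** *For $j=1,2$, $r>0$ and $X,Y\in\mathcal B_r$,*

$$d(T_j(X),T_j(Y))\le\rho_j(r)\,d(X,Y), \tag{9}$$

*where*

$$\rho_1(r)=1-\frac1{\sqrt{1+r^2}},\qquad\rho_2(r)=1-\frac{\tanh r}{r}.$$

*The same holds for bounded, positive, invertible operators on any Hilbert space. No smaller constants are valid for all data, even when $p=1$ and $n=2$.*

In particular, both maps are nonexpansive on the whole cone.

**Corollary 3.2.** *For matrices or operators, let $X_0$ be any initialization, $R=\max_id(\hat X,A_i)$, and $e_k=d(X_k,\hat X)$.*

*(a) If $X_{k+1}=T_j(X_k)$, then*

$$e_k\le\rho_j(R+e_0)^k\,e_0,\qquad\limsup_k e_k^{1/k}\le\rho_j(R).$$

*Hence $e^{-\varepsilon}\hat X\preceq X_k\preceq e^{\varepsilon}\hat X$ once $k\ge(1+R+e_0)\log(e_0/\varepsilon)$.*

*(b) Suppose instead that at step $k$ the $i$th summands of (5) are evaluated at an earlier iterate $X_{t_i(k)}$, where $0\le t_i(k)\le k$ and $t_i(k)\to\infty$. Then still $e_k\to0$.*

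Part (b) covers the incremental algorithm that refreshes one data point per step. The next two theorems concern the choice of surrogate and the choice of metric.

**Theorem 3.3.** *(a) For matrices, $T_2$ is an MM map, and its surrogate lies below that of $T_1$.*

*(b) For every $p\ge2$ and $a>0$, there are $A_1,A_2$ with $\hat X=I$ and $d(I,A_i)=a$ such that every MM map $T$ satisfies*

$$\liminf_{\varepsilon\downarrow0}\frac{d(T(e^\varepsilon I),T(I))}{d(e^\varepsilon I,I)}\ge\rho_2(a).$$

*Consequently, no rule for choosing surrogates (2) satisfies (9) for all data with a constant below $\rho_2(r)$.*

**Theorem 3.4.** *Let $p\ge2$ and $j\in\{1,2\}$.*

*(a) There are data for which $T_j$ is not order preserving.*

*(b) Let $N$ be a unitarily invariant norm that is not a multiple of $\|\cdot\|$, and put $d_N(X,Y)=N(\log(X^{-1/2}YX^{-1/2}))$. There are $n=2p$ data matrices for which $T_j$ is not $d_N$-nonexpansive on any neighborhood of $\hat X$.*

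Theorem 3.1 rests on two lemmas, proved in Sections 3.1 and 3.2.

**Lemma 3.5.** *The constant $\rho_1(r)$ controls $e^g$ on $[-r,r]$.*

**Lemma 3.6.** *Let $c=\cosh r$ and $\ell=\coth r-1/r$. Then $w$ is controlled on $[-r,r]$ by*

$$m(x)=\ell\,\frac{c^2+\cosh x}{c^2+c}.$$

For $T_1$, Lemma 3.5 shows that every $Y_i$ in (7) already contracts at the required rate. For $T_2$, the termwise argument gives only the larger constant $\ell$, and we need a cancellation between $P$ and $Q$. This is carried out in Section 3.3.

Throughout the proofs, we write

$$\xi=\tanh\frac x2,\qquad\eta=\tanh\frac y2,\qquad\tau=\tanh\frac r2.$$

### 3.1 Proof of Lemma 3.5

Define functions of $u=\xi^2\in[0,1)$ by

$$h(u)=\frac{\tanh(g(x)/2)}{\tanh(x/2)},\qquad q(u)=g'(x)=1-\frac1{\sqrt{1+x^2}}.$$

We need an integral representation of $h$ and a growth estimate for $q$.

**Lemma 3.7.** *There is a positive measure $\nu$ of mass $2/3$, with compact support in $[-1,\infty)$, such that*

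$$h(u)=\int\frac{u}{1+\kappa u}\,d\nu(\kappa). \tag{10}$$

*Proof.* The function $g$ is odd and $g(x)=x^3/6+O(x^5)$. Thus $h$ is real analytic on an interval $(-\epsilon,1)$, with $h(0)=0$ and $h'(0)=2/3$.

The map $x\mapsto u=(\cosh x-1)/(\cosh x+1)$ sends the half-strip

$$\Sigma=\{\operatorname{Re}x>0,\ 0<\operatorname{Im}x<\pi\}$$

conformally onto the upper half-plane. The principal branch of $\operatorname{arcsinh}$ extends continuously from $\Sigma$ to $\overline\Sigma$. Its real part is nonnegative there. Its imaginary part lies in $[0,\pi/2]$ and is positive off the real axis. Hence $-\pi/2\le\operatorname{Im}g<\pi$. It follows that $\tanh(g/2)\coth(x/2)$ is holomorphic in $\Sigma$, continuous on $\overline\Sigma$, and tends to $1$ at infinity.

We check that its imaginary part is nonnegative on the boundary, using

$$\tanh\frac{a+ib}{2}=\frac{\sinh a+i\sin b}{\cosh a+\cos b}.$$

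- On the real axis, the function is real.
- At $x=i\theta$ with $0<\theta\le\pi$, we have $\coth(x/2)=-i\cot(\theta/2)$ and $\operatorname{Re}g\le0$.
- At $x=a+i\pi$, we have $\coth(x/2)=\tanh(a/2)\ge0$ and $\pi/2\le\operatorname{Im}g<\pi$.

By the maximum principle, $\operatorname{Im}h\ge0$ in the upper half-plane. The Nevanlinna representation of such a function, real and analytic on $(-\epsilon,1)$ and vanishing at $0$, is (10) with $\nu$ supported in $[-1,1/\epsilon]$ [3, Section V.4]. The mass of $\nu$ is $h'(0)$. $\square$

**Lemma 3.8.** *Let $\beta(u)=\frac12+\frac35\max(\frac3{10}-u,0)$. For $0\le u\le v<1$,*

$$q(v)-q(u)\ge(v-u)\,\beta(u).$$

*Proof.* We first show that $q'\ge1/2$. Differentiation gives

$$2q'(u)=\frac{2x\coth(x/2)+x\sinh x}{(1+x^2)^{3/2}}.$$

Put $t=x^2$. The expansion $x\coth(x/2)=2+\sum_{k\ge1}4t/(t+4\pi^2k^2)$ shows that $x\coth(x/2)\ge2+t/6-t^2/360$. So the numerator is at least

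$$4+\tfrac43t+\tfrac{29}{180}t^2+\tfrac1{120}t^3.$$

Since $\sqrt{1+t}\le\frac{1+t}5+\frac54$, the denominator is at most $\frac{29}{20}+\frac{33}{20}t+\frac15t^2$. The difference between these bounds is

$$\tfrac1{360}\big[3t(t-5)^2+(16t^2-189t+918)\big].$$

This is positive because the quadratic has negative discriminant. The lemma follows for $u\ge3/10$.

For smaller $u$, put $z=x/(2\xi)=\sum_{k\ge0}u^k/(2k+1)$. Then

$$1+u/3\le z\le(1-u)^{-1/3}.$$

The upper bound holds coefficientwise, since the ratios of successive coefficients satisfy $\frac{2k+1}{2k+3}\le\frac{k+1/3}{k+1}$. Using also $(1-u)^{2/3}\le1-2u/3$, we obtain

$$q'(u)-\frac12=\frac{2z}{(1-u)(1+4uz^2)^{3/2}}-\frac12\ \ge\ \psi(u):=\frac{2(1+u/3)}{(1+10u/3)^{3/2}}-\frac12.$$

Thus $q'-1/2\ge\psi_+:=\max(\psi,0)$. As $\psi_+$ is nonincreasing, its mean on $[u,v]$ is at least its mean on $[u,1]$. For $u\le3/10$, $v>u$ and $b=\sqrt{1+10u/3}$, this gives

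$$\frac{q(v)-q(u)}{v-u}-\frac12\ge\int_u^{8/15}\psi\ \ge\ \frac{1.08}b-0.12\,b+0.15\,b^2-0.865.$$

Subtract $\beta(u)-\frac12=0.36-0.18\,b^2$ and use the tangent bound $1/b\ge1.6-0.64\,b$. What remains is at least $0.33\,b^2-0.8112\,b+0.503$, which is positive because its discriminant is negative. $\square$

We now prove Lemma 3.5. Write $u=\xi^2$, $\tilde u=\eta^2$, $v=\tau^2$, and

$$\omega(x)=\frac{\cosh(g(x)/2)}{\cosh(x/2)},\qquad\text{so that}\qquad\omega(x)^2=\frac{1-u}{1-u\,h(u)^2}.$$

By the subtraction formula for $\tanh$ and (10), the kernel $k=k_{e^g}$ is

$$k(x,y)=\frac{\sinh\frac{g(x)-g(y)}2}{\sinh\frac{x-y}2}=\omega(x)\omega(y)\int\frac{\xi\eta+u+\tilde u+\kappa u\tilde u}{(1+\kappa u)(1+\kappa\tilde u)}\,d\nu(\kappa).$$

In particular,

$$k(x,x)=q(u)=\omega(x)^2\big(h(u)+2uh'(u)\big). \tag{11}$$

We split $k$ so that its negative part vanishes at $x=\pm r$. The identity

$$u+\tilde u+\kappa u\tilde u=\frac{\big(v+(1+\kappa v)u\big)\big(v+(1+\kappa v)\tilde u\big)-(v-u)(v-\tilde u)}{v(2+\kappa v)}$$

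gives $k=k_+-k_-$ with both kernels positive semidefinite, where

$$k_-(x,y)=\omega(x)\omega(y)\int\frac{(v-u)(v-\tilde u)}{v(2+\kappa v)(1+\kappa u)(1+\kappa\tilde u)}\,d\nu(\kappa).$$

We claim that for $|x|\le r$,

$$2k_-(x,x)\le(v-u)\,\beta(u). \tag{12}$$

This proves the lemma, because Lemma 3.8 then yields

$$k_+(x,x)+k_-(x,x)=q(u)+2k_-(x,x)\le q(v)=\rho_1(r).$$

To prove (12), use $(v-u)/v\le1-u\le1+\kappa u$ to get

$$2k_-(x,x)\le(v-u)\,\omega(x)^2\int\frac{d\nu(\kappa)}{(1+\kappa v/2)(1+\kappa u)}.$$

The integral is the divided difference of $h$ at $v/2$ and $u$. By (10), $h'$ is convex, so the integral is at most $\max\{h'(0),h'(\max(u,\frac12))\}$. It therefore suffices to prove

$$\omega(x)^2\max\{h'(0),h'(\tfrac12)\}\le\beta(u),\qquad\text{and}\qquad\omega(x)^2h'(u)\le\tfrac12\ \text{ if }u\ge\tfrac12. \tag{13}$$

*First inequality.* At $u=1/2$ we have $x=\log(3+2\sqrt2)=1.7627\ldots$, $\sqrt{1+x^2}=2.0266\ldots$ and $e^{g(x)}=1.538\ldots$. Thus $q(1/2)<0.507$ and $\vartheta:=\tanh(g(x)/2)>0.21$. By (11),

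$$h'(\tfrac12)=2q(\tfrac12)(1-\vartheta^2)-\sqrt2\,\vartheta<0.68.$$

Also $h'(0)=2/3<0.68$.

For general $u$, the function $h(u)/u$ is positive and convex by (10), with limits $2/3$ and $1$ at the endpoints of $[0,1]$. Hence $h(u)\le u$, and so $\omega(x)^2\le1/(1+u+u^2)$. It remains to see that $0.68\le(1+u+u^2)\beta(u)$. For $u\ge0.3$ the right side is at least $0.695$. For $u\le0.3$ it equals $0.68+u(0.08+0.08u-0.6u^2)\ge0.68$.

*Second inequality.* By (10), $h(u)\ge u(1-u)h'(u)$. Then (11) gives

$$\omega(x)^2h'(u)\le\frac{q(u)}{u(3-u)}.$$

From $x^2\le4\sinh^2(x/2)$ we get $1+x^2\le(1+3u)/(1-u)$. For $u\ge1/2$, it follows that

$$(1+x^2)(1-u)^2(2-u)^2\le(1+3u)(1-u)(2-u)^2\le\tfrac43\cdot\tfrac94<4.$$

Therefore $q(u)\le1-\frac12(1-u)(2-u)=\frac12u(3-u)$. This proves (13), and hence Lemma 3.5. $\square$

### 3.2 Proof of Lemma 3.6

We use the elementary integral $w(x)=\int_0^\infty(\cosh t+\cosh x)^{-1}dt$. Together with $\cosh x-\cosh y=2\sinh\frac{x+y}2\sinh\frac{x-y}2$, it gives $k_w(x,y)=-(\xi+\eta)\gamma(x,y)$, where

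$$\gamma(x,y)=\frac{\cosh\frac x2\cosh\frac y2}{\sqrt{w(x)w(y)}}\int_0^\infty\frac{dt}{(\cosh t+\cosh x)(\cosh t+\cosh y)}$$

is positive semidefinite. Hence $k_w=k_+-k_-$ with the positive semidefinite kernels

$$k_\pm(x,y)=\frac{(\tau\mp\xi)(\tau\mp\eta)}{2\tau}\,\gamma(x,y).$$

Since $k_w(x,x)=1/x-\coth x$,

$$2\gamma(x,x)=\frac{\coth x-1/x}{\xi}=\frac{x\cosh x-\sinh x}{x(\cosh x-1)}.$$

In the last quotient, the coefficients of $x^{2k+1}$, $k\ge1$, are positive and have the increasing ratio $2k/(2k+1)$. The quotient therefore increases with $|x|$, and $\gamma(x,x)\le\ell/(2\tau)$ on $[-r,r]$. Consequently,

$$k_+(x,x)+k_-(x,x)\le\ell\,\frac{\tau^2+\xi^2}{2\tau^2}=\ell\Big(1-\frac{c-\cosh x}{(c-1)(\cosh x+1)}\Big)\le\ell\Big(1-\frac{c-\cosh x}{c^2+c}\Big)=m(x).\qquad\square$$

### 3.3 Proof of Theorem 3.1

Sharpness is proved in Section 4. Here we prove (9).

*The map $T_1$.* By Lemmas 2.1 and 3.5 and the criterion (4), each map $X\mapsto Y_i$ in (7) is $\rho_1(r)$-Lipschitz on $\mathcal B_r$. By (3), so are $P$, $Q^{-1}$ and $T_1$.

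*The map $T_2$.* We verify (4) at a point of $\mathcal B_r$. After a congruence, the point is $X=I$, so that $A_i=e^{L_i}$, $\|L_i\|\le r$ and $W_i=w(L_i)$. Write $T=T_2(I)$. Lemmas 2.1 and 3.6 give

$$\pm\dot W_i\preceq W_i\,m(L_i). \tag{14}$$

Put $U_i=A_i^{1/2}+A_i^{-1/2}T$ and $V_i=A_i^{1/2}-A_i^{-1/2}T$. Differentiating $TQT=P$ and using (8),

$$\dot TQT+TQ\dot T=\dot P-T\dot QT=\frac12\sum_i\big(U_i^*\dot W_iV_i+V_i^*\dot W_iU_i\big). \tag{15}$$

If $\pm D\preceq C$, then

$$\pm(U^*DV+V^*DU)\preceq\tau\,U^*CU+\tau^{-1}V^*CV. \tag{16}$$

To see this, write $2(U^*DV+V^*DU)=Z_+^*DZ_+-Z_-^*DZ_-$ with $Z_\pm=\tau^{1/2}U\pm\tau^{-1/2}V$.

Let $\mu=\ell/(c\sinh r)$. Since $\tau=\frac{\sinh r}{c+1}=\frac{c-1}{\sinh r}$, for $|x|\le r$ we have

$$\tau\,m(x)\le\tau\ell=\mu(c^2-c)\le\mu(c^2-\cosh x),\qquad\tau^{-1}m(x)=\mu(c^2+\cosh x).$$

Combining these bounds with (14)–(16) gives

$$\begin{aligned}\pm(\dot TQT+TQ\dot T)&\preceq\frac\mu2\sum_i\Big[U_i^*W_i(c^2I-\cosh L_i)U_i+V_i^*W_i(c^2I+\cosh L_i)V_i\Big]\\&=\mu\Big[c^2(P+TQT)-\tfrac12(P+Q)T-\tfrac12T(P+Q)\Big].\end{aligned}$$

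The equality uses $\sum_iW_i\cosh L_i=(P+Q)/2$.

Now set $M=T^{-1/2}PT^{-1/2}=T^{1/2}QT^{1/2}$ and $\Delta=T^{-1/2}\dot TT^{-1/2}$. Congruence by $T^{-1/2}$ turns the last inequality into

$$\pm(M\Delta+\Delta M)\preceq M\Omega+\Omega M,\qquad\Omega=\mu\Big(c^2I-\frac{T+T^{-1}}2\Big).$$

Since $M\succ0$, the inequality $MZ+ZM\succeq0$ implies $Z=\int_0^\infty e^{-tM}(MZ+ZM)e^{-tM}dt\succeq0$. Hence

$$\pm\Delta\preceq\Omega\preceq\mu(c^2-1)I=(\ell\tanh r)I=\rho_2(r)I,$$

which is (4).

*Operators.* Let $\Pi$ run through the increasing net of finite-rank orthogonal projections. Replace each $Z\in\{X,Y,A_1,\dots,A_n\}$ by $\Pi Z\Pi+I-\Pi$. This does not increase Thompson distances. The new problem is the direct sum of a matrix problem and one in which every operator is the identity, so (9) applies to it.

The modified operators converge strongly to the original ones, and their spectra stay in a fixed compact subset of $(0,\infty)$. Products and continuous functional calculus are strongly continuous on such sets, so the values of $T_j$ also converge strongly. Finally, (9) is a pair of order inequalities, and these pass to strong limits. $\square$

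### 3.4 Proofs of Corollary 3.2 and Theorem 3.3(a)

*Proof of Corollary 3.2.* (a) Both $X_k$ and $\hat X$ lie in $\mathcal B_{R+e_k}$, so $e_{k+1}\le\rho_j(R+e_k)e_k$. The claims follow because $\rho_j=1-1/s_j$ is continuous and increasing, and $s_j(r)\le1+r$.

(b) We use the standard argument for asynchronous contractions [2, Chapter 6]. Let $r=R+e_0$. By Lemmas 2.1, 3.5 and 3.6, every summand of $P$ and $Q$ is $\theta$-Lipschitz on $\mathcal B_r$. Here $\theta=\rho_1(r)<1$ if $j=1$, and $\theta=\ell<1$ if $j=2$. By (3) and induction, $e_k\le e_0$ and

$$e_{k+1}\le\theta\max_ie_{t_i(k)}.$$

Thus $\limsup e_k\le\theta\limsup e_k$, and $e_k\to0$. $\square$

*Proof of Theorem 3.3(a).* With $P,Q$ as in (5), put

$$G_j(Y,X)=F(X)+\langle Q(X),Y-X\rangle+\langle P(X),Y^{-1}-X^{-1}\rangle.$$

The function $\chi=\operatorname{arccosh}^2$ is concave on $[1,\infty)$, because $\chi'(\cosh x)=2w(x)$ decreases for $x\ge0$. This is the concavity used in [12]. The $i$th term of $F(X)$ equals $\operatorname{tr}\chi(\frac12(B_i+B_i^{-1}))$. Apply Klein's inequality

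$$\operatorname{tr}\chi(C')\le\operatorname{tr}\chi(C)+\langle\chi'(C),C'-C\rangle$$

to each term. By (8), the sum of these inequalities is $F(Y)\le G_2(Y,X)$.

Moreover, $s_2^2=x^2+w^2\le s_1^2$. With $Z=X^{-1/2}YX^{-1/2}$, we therefore have

$$G_1(Y,X)-G_2(Y,X)=\sum_i\big\langle(s_1-s_2)(L_i),\,Z+Z^{-1}-2I\big\rangle\ge0.\qquad\square$$

## 4 Extremal examples

All examples have $A_i=e^{L_i}$ with $\sum_iL_i=0$, so that $\hat X=I$. We write $E_{ab}$ for the matrix units.

Let $J$ be the derivative of $T_j$ at $I$, and let $S=\sum_is_j(L_i)=P(I)=Q(I)$. In an eigenbasis of $L_i$ with eigenvalues $x_a$, let $\mathcal H_i$ multiply the $(a,b)$ entry of a matrix by $\frac{x_a-x_b}2\coth\frac{x_a-x_b}2$. By the Daleckii–Krein formula, the derivative of $X\mapsto\log(X^{-1/2}A_iX^{-1/2})$ at $I$ is $-\mathcal H_i$. Differentiating (6) and $TQT=P$ then gives

$$S\,(H-J(H))+(H-J(H))\,S=2\sum_i\mathcal H_i(H). \tag{17}$$

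*Sharpness in Theorem 3.1.* Take $p=1$ and $L_{1,2}=\pm a$ with $0<a<r$. Then $1$ is an interior point of $\mathcal B_r$, and (17) gives $J=\rho_j(a)$. Let $a\uparrow r$. $\square$

*Proof of Theorem 3.3(b).* Take $L_{1,2}=\pm a(E_{11}-E_{22})$. Any surrogate touching $F$ at its minimizer is minimized there, so $T(I)=I$.

Write the surrogate at $e^\varepsilon I$ in the variable $Z=e^{-\varepsilon}Y$ as $\langle Q,Z\rangle+\langle P,Z^{-1}\rangle+\text{const}$. Since $\det A_i=1$,

$$F(e^\varepsilon Z)=F(Z)+4\varepsilon\log\det Z+2p\varepsilon^2.$$

Tangency at $Z=I$ forces $Q-P=4\varepsilon I$. Put $C=(P+Q)/2$.

Along $Z=\exp(t(E_{12}+E_{21}))$, the surrogate increases by $2(C_{11}+C_{22})(\cosh t-1)$. The leading $2\times2$ block of $A_i^{-1}Z$ has determinant $1$ and trace $2\cosh a\cosh t$. Hence the objective increases by

$$4\big(\operatorname{arccosh}^2(\cosh a\cosh t)-a^2\big)=(4a\coth a)\,t^2+O(t^4).$$

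Majorization therefore requires $C_{11}+C_{22}\ge4a\coth a$, so $C$ has an eigenvalue $\sigma\ge2a\coth a$.

The minimizer of the surrogate is $Z=(C-2\varepsilon I)^{1/2}(C+2\varepsilon I)^{-1/2}$. It has the eigenvalue $\exp(-\operatorname{artanh}(2\varepsilon/\sigma))$. For $0<\varepsilon<1$ we conclude that

$$d(T(e^\varepsilon I),I)\ge\varepsilon-\operatorname{artanh}\Big(\varepsilon\,\frac{\tanh a}{a}\Big).$$

Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. The last assertion follows by letting $a\uparrow r$. $\square$

*Proof of Theorem 3.4.* (a) Take $L_{1,2}=\pm aE_{11}$ with $a>0$, and $H=E_{11}+E_{12}+E_{21}+E_{22}\succeq0$. By (17),

$$J(H)_{22}=0,\qquad J(H)_{12}=1-\frac{a\coth(a/2)}{s_j(a)+1}.$$

The second entry is positive, because $a\coth(a/2)=s_2(a)+w(a)<s_j(a)+1$. Thus $J(H)$ is not positive semidefinite, and $T_j$ is not order preserving.

(b) For $\lambda>0$, let the $2p$ matrices $L_i$ be

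$$\pm\lambda^2E_{11},\qquad\pm\lambda(E_{1b}+E_{b1}),\quad b=2,\dots,p.$$

Then $S$ is diagonal. As $\lambda\to\infty$, we have $S_{11}\sim2\lambda^2$ and $S_{bb}\sim2\lambda$ for $b\ge2$. For $H=\operatorname{diag}(h_1,\dots,h_p)$,

$$\sum_i\mathcal H_i(H)=2pH+(\lambda\coth\lambda-1)\sum_{b=2}^p(h_1-h_b)(E_{11}-E_{bb}).$$

By (17), $J(H)$ is diagonal and tends to

$$J_\infty(H)=\operatorname{diag}\Big(h_1,\frac{h_1+h_2}2,\dots,\frac{h_1+h_p}2\Big).$$

Suppose that $T_j$ were $d_N$-nonexpansive near $I$ for every $\lambda$. Then $N(J_\infty(H))\le N(H)$ for all real diagonal $H$. Since $J_\infty^k(E_{11})\to I$ as $k\to\infty$, this gives $N(I)\le N(E_{11})$. But every unitarily invariant norm satisfies

$$N(E_{11})\|H\|\le N(H)\le N(I)\|H\|.$$

So $N$ would be a multiple of $\|\cdot\|$, a contradiction. $\square$

## 5 Conclusion

Zhang's algorithm was designed to decrease a sum of squared Riemannian distances. We have shown that it contracts Thompson's metric on bounded sets with its scalar constant, although it can violate the Loewner order and expand Riemannian distances. This gives explicit operator-norm rates with no dependence on the dimension. It also gives convergence for operators and under delayed updates.

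Replacing $\sqrt{1+x^2}$ by $x\coth x$ yields the best worst-case contraction constant available from surrogates of the form (2). This optimality concerns a single step and that family of surrogates. It does not rule out faster algorithms built from other surrogates or from several iterates.
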